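\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the thermodynamic equivalence of isospectral Hebbian networks
in colour-symmetric states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider networks of $q$-state neurons whose Hebb rule is a centred positive
semidefinite $q^2\times q^2$ matrix, either invariant under a doubly transitive
group of colour permutations or built from a group law. We prove that two such
networks have the same free energy, at all temperatures and in all states that
are colour-symmetric relative to finitely many condensed patterns, if and only
if they have the same load-weighted spectrum and the same signal strength. In
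these states the Ashkin-Teller network and both Potts-glass networks are
therefore equivalent, after rescaling, at every load, temperature and overlap.
The equivalence can fail if only the Hamming distance to a pattern is
prescribed. With no restriction on the states, the Ashkin-Teller and the
anisotropic Potts networks have the same free energy when the Ashkin-Teller load
is at least $4/(3\ln3)$, or is below a temperature-dependent threshold. For the
loads in between we obtain an inequality.
\end{abstract}

\maketitle

When its three couplings coincide, the classical Ashkin-Teller (AT) model
\cite{AT} is the four-state Potts model written in terms of two Ising spins. For
spin glasses such an identity between Hamiltonians survives only for special
realizations of the bonds \cite{NS}.

For neural networks it is lost. Nevertheless the replica-symmetric phase diagram
of the AT network \cite{BK2} closely resembles that of Kanter's anisotropic
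Potts network \cite{Kanter}. Boll\'e and Koz{\l}owski \cite{BK} explained this by
matching the replicated free energies for one condensed pattern. They had to
assume that the three families of AT order parameters remain equal when replica
symmetry is broken. They related the isotropic Potts network of Vogt and
Zippelius \cite{VZ} to the other two only at zero load, or at zero temperature
within replica symmetry. They found no reason for the equivalence in the
Hamiltonians themselves.

Rigorous methods for such questions are recent. The free energy of the Hopfield
model was determined in \cite{Hop}, see also \cite{BD}, and that of non-convex
Gaussian vector spin glasses in \cite{BCHIM}. Symmetry of the Parisi order
parameter is known for convex models of Potts type with balanced colours or a
self-overlap correction \cite{BS,Chen,Issa}. Balanced multi-species Ising models
have been reduced to a single species \cite{CIM}. None of these results compares
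different Hebb rules. Our aim is to prove the equivalence without replicas, to
decide which networks share it, and to find its limits. The main external input
is the formula of \cite{BCHIM}.

Let the neurons $x_1,\dots,x_N$ take one of $q\ge2$ colours, and put $d=q-1$. The
pattern entries $\xi_i^\mu$, $\mu\le p$, are independent uniform colours, and the
load is $\alpha=\lim p/N>0$. Represent the colours by vectors $v(x)\in\R^d$ with
$v(x)\cdot v(y)=q\delta_{xy}-1$. For a uniform colour, $v$ has mean zero and
covariance $I$. A permutation $g$ of the colours acts orthogonally through
$v(gx)=gv(x)$.

As in \cite{BK}, a network is described by a matrix indexed by the state-pattern
pairs $c=(x,a)$:
\begin{equation}
 {\cal H}=-\frac1{2N}\sum_{\mu=1}^p\sum_{i,j=1}^N H(c_i^\mu,c_j^\mu),
 \qquad c_i^\mu=(x_i,\xi_i^\mu).
 \label{ham}
\end{equation}
We call a nonzero matrix $H$ a \emph{rule} if it is positive semidefinite and
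centred, meaning $\sum_xH((x,a),c')=\sum_aH((x,a),c')=0$. With $c'=(y,b)$ and
$\Delta(c)=v(x)\cdot v(a)$, the examples are
\begin{equation}
 H_K=\frac{\Delta(c)\Delta(c')}{d},\qquad
 H_G=v(xa^{-1})\cdot v(yb^{-1}),\qquad
 H_{VZ}=\big(v(x)\cdot v(y)\big)\big(v(a)\cdot v(b)\big).
 \label{rules}
\end{equation}
The first is Kanter's rule and the last is that of Vogt and Zippelius. In the
second the colours form an arbitrary group $G$. For $G={\mathbb Z}_2^2$ we take
$v=(\chi_1,\chi_2,\chi_3)$, the three nontrivial characters, and obtain the AT
rule with equal couplings. A rule is \emph{admissible} if it is of the form
$H_G$, or if it is invariant under a doubly transitive group of permutations
acting simultaneously on states and patterns. This includes every rule that
treats all colours alike.

We first compare the Hamiltonians. Let $\theta_1,\dots,\theta_k$ be the nonzero
eigenvalues of $q^{-2}H$, with multiplicity. Define the load-weighted spectrum
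and the signal strength by
\begin{equation}
 \rho_{H,\alpha}=\alpha\sum_{l=1}^k\delta_{\theta_l},\qquad
 s_H=q^{-4}\sum_{c,c'}\Delta(c)H(c,c')\Delta(c').
\end{equation}
We can write $H(c,c')=W(c)\cdot W(c')$ with $W(c)\in\R^k$, in such a way that
$\E\,WW^T=\Theta={\rm diag}(\theta_l)$ for uniform $c$. Centring gives
$W(x,a)=A_av(x)$, with $k\times d$ matrices satisfying $\sum_aA_a=0$.

For the rules (\ref{rules}), $W$ equals $\Delta/\sqrt d$, $v(xa^{-1})$ and
$v(x)\otimes v(a)$. Hence the three matrices $q^{-2}H$ are orthogonal
projections, of ranks $1$, $d$ and $d^2$, and $s_H=d$ for each of them. This is
the common feature of the three $16\times16$ matrices displayed in \cite{BK}.

We turn to the free energies. Fix a number $r\ge0$ of condensed patterns. The
\emph{type} of $x$ is the empirical law $\nu_x$ of
$(\xi_i^1,\dots,\xi_i^r,x_i)$. Limiting types $\nu$ have a uniform pattern
marginal. Put $M^\mu(x)=N^{-1}\sum_iv(x_i)v(\xi_i^\mu)^T$ and
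\[
 Z_N(\nu,\epsilon)=\sum_x e^{-\beta{\cal H}(x)}\,
 {\bf1}\{|\nu_x-\nu|\le\epsilon,\ |M^\mu(x)|\le\epsilon\ \text{for all }\mu>r\}.
\]
The \emph{pressure} $F_H(\alpha,\beta,\nu)$, which is $-\beta$ times the free
energy, is the number $F$ such that
${\mathbb P}(|N^{-1}\ln Z_N(\nu,\epsilon)-F|>\delta)\to0$ for every $\delta>0$
and all small enough $\epsilon$. The condensed patterns contribute to it
$\frac\beta2U_H(\nu)$, where $U_H(\nu)=\sum_{\mu\le r}|\E_\nu W(x,\xi^\mu)|^2$.

A type is \emph{symmetric} if it is invariant under all simultaneous
permutations of the colours. The law of $(x,\xi^\mu)$ is then
$q^{-2}(1+m_\mu\Delta)$, where $m_\mu$ is the usual overlap, and
$U_H(\nu)=s_H\sum_\mu m_\mu^2$.

\begin{theorem}\label{main}
Let $\alpha,\beta>0$ and let $\nu$ be symmetric. There is a function $f$, the
same for all rules on $q$ colours, such that
\begin{equation}
 F_H(\alpha,\beta,\nu)\le\frac\beta2\,s_H\sum_{\mu\le r}m_\mu^2
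 +f(\rho_{H,\alpha},\beta,\nu),
 \label{formula}
\end{equation}
with equality if $H$ is admissible. Two admissible networks $(H,\alpha)$ and
$(H',\alpha')$ have the same pressure for all $\beta$ and all symmetric $\nu$ if
and only if $\rho_{H,\alpha}=\rho_{H',\alpha'}$ and $s_H=s_{H'}$. In particular,
for every group $G$ of order $q$,
\begin{equation}
 F_G(\alpha,\beta,\nu)=F_K(d\alpha,\beta,\nu)=F_{VZ}(\alpha/d,\beta,\nu).
 \label{equiv}
\end{equation}
\end{theorem}

For $q=4$ the factor $1/d$ in $H_K$ and the load $d\alpha$ are the rescalings
found in \cite{BK}. Nothing is assumed about the overlaps between replicas.

The proof passes through Gaussian networks. Let $B_i^\mu$ be independent copies
of a centred Gaussian $k\times d$ matrix. Their law is described by the map
$\eta(R)=\E\,B_i^\mu R(B_i^\mu)^T$. For a function $b$ with values in
$[-\infty,\infty)$, not identically $-\infty$, put
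\begin{equation}
 Z^\eta(b)=\sum_xe^{b(x)}\int e^{X_B(x,z)}\gamma(dz),\qquad
 X_B(x,z)=\sqrt{\beta/N}\sum_{i,\mu}z_\mu\cdot B_i^\mu v(x_i),
 \label{gauss}
\end{equation}
where $\gamma$ is the standard Gaussian measure on $(\R^k)^p$. The integral
equals $\exp(\beta|Bv(x)|^2/2N)$, where $B$ is the block matrix $(B_i^\mu)$ and
$v(x)=(v(x_i))_i$. Replacing $B$ by $A=(A_{\xi_i^\mu})$ gives
$e^{-\beta{\cal H}(x)}$. The two maps of interest are
\[
 \eta_H(R)=\frac1q\sum_aA_aRA_a^T,\qquad \eta_0(R)=\frac{\Tr R}{d}\,\Theta .
\]
They agree on multiples of the identity.

Gibbs averages are written $\langle\cdot\rangle$. An event is
\emph{overwhelming} if its complement has probability exponentially small in
$N$. We use the following standard facts \cite{Ver,Led}. The operator norms of
$A$, $B$ and $(v(\xi_i^\mu))$ are overwhelmingly at most $C\sqrt N$. A convex
$C\sqrt N$-Lipschitz function of $A$ or of $B$ is overwhelmingly within
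$\delta N$ of its mean, for each $\delta>0$. The same holds for $\ln Z^\eta(b)$,
uniformly in $b$. Indeed this function is $C\sqrt N$-Lipschitz where
$\|B\|\le C\sqrt N$, and
\begin{equation}
 0\le\ln Z^\eta(b)-\ln\sum_xe^{b(x)}\le C\|B\|^2 .
 \label{apriori}
\end{equation}

Regard the $r$ condensed patterns as fixed labels of the sites, with
asymptotically uniform empirical law. Let $f_\eta(\nu)$ be the limit of
$N^{-1}\E\ln Z^\eta(b)$ when $b=0$ on the configurations of a type
$\nu_N\to\nu$ and $b=-\infty$ elsewhere. Its existence is part of
Lemma~\ref{disc} below. The field $X_B$ has covariance $N\zeta_\eta(R,Q)$, where
\[
 \zeta_\eta(R,Q)=\beta\Tr\big(Q^T\eta(R)\big),\qquad
 R=\frac1N\sum_iv(x_i)v(x_i')^T,\qquad Q=\frac1N\sum_\mu z_\mu z_\mu'^T .
\]

We need the following result of Boursier, Chen, Ho, Issa and Mourrat
\cite[Theorem 2.4]{BCHIM}. We state it for the case in which the species are the
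$q^r$ classes of sites and the variables $z_\mu$. Let the $z_\mu$ range over a
fixed finite set. Let $X$ be a centred Gaussian field with covariance
$N\zeta(R,Q)$, where $\zeta$ is an everywhere convergent power series that
vanishes at zero and defines a covariance for all sizes and spin values. Average
$e^X$ uniformly over the $(x,z)$ for which $x$ has type $\nu_N\to\nu$ and the
$z_\mu$ have empirical law $\tau_N\to\tau$. Then $N^{-1}\E\ln$ of this average
converges to
\begin{equation}
 \Psi_{\nu,\tau}(\zeta)=\frac12\zeta(R_0,Q_0)+\inf_\pi\Big\{S_{\nu,\tau}(\pi)
 -\frac12\int_0^1\zeta\big(R_\pi(u),Q_\pi(u)\big)\,du\Big\}.
 \label{hopf}
\end{equation}
Here $(R_0,Q_0)$ is the limiting self-overlap. The variable $\pi$ consists of one
nondecreasing path of positive semidefinite matrices for each species, and these
paths may be taken uniformly bounded. The path $R_\pi$ is the sum of those of the
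site classes, and $Q_\pi$ is that of $z$. The functional $S_{\nu,\tau}$ is a
Legendre transform of a single-site quantity. We use only that it does not
depend on $\zeta$. In particular $\Psi_{\nu,\tau}$ is concave in $\zeta$.

To apply (\ref{hopf}), choose any finite subset of $\R^k$ that is $\delta$-dense
in the ball of radius $1/\delta$. Let $[z_\mu]$ be the Gaussian barycentre of the
Voronoi cell containing $z_\mu$, and let $\gamma_\delta$ be its law. Write
$D$ for relative entropy and $\sigma(\nu)$ for the conditional entropy of the
state given the label.

\begin{lemma}\label{disc}
For every type $\nu$ the limit $f_\eta(\nu)$ exists, and
\begin{equation}
 f_\eta(\nu)=\sigma(\nu)+\lim_{\delta\to0}\max_\tau
 \big\{\Psi_{\nu,\tau}(\zeta_\eta)-\alpha D(\tau|\gamma_\delta)\big\}.
 \label{types}
\end{equation}
It is continuous in $\nu$, and the convergence is uniform over types.
\end{lemma}

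\begin{proof}
Let $Z_\delta$ be (\ref{gauss}) with $X_B(x,[z])$ in the exponent. Jensen's
inequality, applied first in each cell and then to the Gibbs measure of
$Z^\eta$, gives
\[
 0\le\ln Z^\eta-\ln Z_\delta\le
 \sqrt{\beta d}\,\|B\|\,\big\langle|z-[z]|^2\big\rangle^{1/2}.
\]
Given $x$, the vector $z$ is Gaussian with identity covariance and mean
$\sqrt{\beta/N}Bv(x)$. Hence $\E\langle|z|^4\rangle\le CN^2$. Its law under
$\E\langle\cdot\rangle$ is invariant under $O(p)$ acting on the index $\mu$, so
$\E\langle|z_1|^4\rangle\le C$.

For small $\delta$ we have $|z_1-[z_1]|\le2\delta$ if $|z_1|\le1/(2\delta)$. We
always have $|[z_1]|\le|z_1|+\sqrt k$, since a standard Gaussian conditioned on
a convex set has its mean within $\sqrt k$ of its mode. Thus
$\E\ln Z^\eta-\E\ln Z_\delta\le C\delta N$.

Now split $Z_\delta$ according to the polynomially many empirical laws of the
$[z_\mu]$. Concentration and (\ref{hopf}) give (\ref{types}). All these limits
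exist along arbitrary convergent sequences $\nu_N$, $\tau_N$. By compactness
they are therefore uniform and continuous.
\end{proof}

The next lemma is the core of the argument. Its use of differentiability to
exclude symmetry breaking is modelled on the work on convex models in
\cite{Chen,BS}.

\begin{lemma}\label{core}
If $\nu$ is symmetric, then $f_{\eta_H}(\nu)\le f_{\eta_0}(\nu)$, with equality
for admissible $H$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{\nu,\tau}$. Symmetry of $\nu$ gives $R_0=I$. It also shows that
applying a permutation $g$ to all states amounts to renaming the site classes.
Hence, for any orthogonal $O$ that preserves $\tau$,
\begin{equation}
 \Psi(\zeta^{g,O})=\Psi(\zeta),\qquad \zeta^{g,O}(R,Q)=\zeta(gRg^T,OQO^T).
 \label{sym}
\end{equation}
The average of $gRg^T$ over all permutations is $(\Tr R/d)I$. So $\zeta_{\eta_0}$
is the average of the functions $\zeta_{\eta_H}^{g,I}$. Concavity gives
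$\Psi(\zeta_{\eta_H})\le\Psi(\zeta_{\eta_0})$ for every $\tau$, and the
inequality of the lemma follows from (\ref{types}).

For the reverse inequality, consider a map $\eta$ with $\eta(I)=\Theta$ and
\begin{equation}
 \eta(gRg^T)=O_g\eta(R)O_g^T\qquad(g\in\Gamma),
 \label{cov}
\end{equation}
where $\Gamma$ is doubly transitive and $g\mapsto O_g$ is an orthogonal
representation. We claim that $\Psi(\zeta_\eta)\ge\Psi(\zeta_{\eta_0})$ whenever
$\tau$ is invariant under the $O_g$.

Let $w$ range over the vectors $v(x)-v(y)$ with $x\ne y$. The group $\Gamma$
permutes them transitively. Put
\[
 \zeta_t=\zeta_\eta+\sum_w\sum_{n\ge1}\frac{t_{w,n}}{n!}\,(w^TRw)^n .
\]
Each added term is the covariance of an independent $n$-spin interaction among
the variables $w\cdot v(x_i)$. By (\ref{hopf}), $\Psi(\zeta_t)$ is concave in
$t_{w,n}$. As a limit of logarithms of partition functions, it is convex in
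$\sqrt{t_{w,n}}$. The two one-sided derivatives are thus ordered both ways, and
$\Psi(\zeta_t)$ is differentiable in each $t_{w,n}>0$.

Set all $t_{w,n}$ equal to some $t>0$. By (\ref{sym}) and (\ref{cov}), the
derivative with respect to $t_{w,n}$ does not depend on $w$. Take a minimizing
sequence in (\ref{hopf}) for $\zeta_t$. By Helly's theorem, along a subsequence
the paths converge almost everywhere to nondecreasing paths $(R,Q)$, and
$S_{\nu,\tau}$ converges to some $S_*$. Then for every $\zeta$
\begin{equation}
 \Psi(\zeta)\le S_*+\frac12\zeta(I,Q_0)
 -\frac12\int_0^1\zeta\big(R(u),Q(u)\big)\,du,
 \label{touch}
\end{equation}
with equality at $\zeta=\zeta_t$. The two sides must have the same derivative in
$t_{w,n}$ there. It follows that $\int_0^1(w^TR(u)w)^n\,du$ is independent of
$w$, for every $n$.

Bounded nondecreasing functions with the same moments agree almost everywhere.
So $w^TR(u)w$ is independent of $w$ for almost every $u$. A symmetric matrix is
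determined by its quadratic form on the edges of a simplex, and therefore $R(u)$
is a multiple of the identity. Consequently $\zeta_\eta$ and $\zeta_{\eta_0}$
agree at $(R(u),Q(u))$ and at $(I,Q_0)$. Now (\ref{touch}) gives
\[
 \Psi(\zeta_{\eta_0})\le\Psi(\zeta_t)+O(t)=\Psi(\zeta_\eta)+O(t),
\]
and $t\to0$ proves the claim.

Next we show that invariant $\tau$ suffice for $\eta_0$. Choose the finite set in
Lemma~\ref{disc} invariant under the $O_g$. These matrices commute with $\Theta$,
by (\ref{cov}) with $R=I$. Under $\eta_0$ the law of $B$ is therefore unchanged
when each block row $\mu$ is multiplied by its own $O_{g_\mu}$. Hence the
averaged Gibbs law of $([z_\mu])$ in $Z_\delta$ is invariant under the same
operation. Taking the $g_\mu$ independent and uniform, we see that the empirical
law of the $[z_\mu]$ is within $o(1)$ of an invariant law, with probability
tending to one. So for $\eta_0$ the maximum in (\ref{types}) is attained at an
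invariant $\tau$. With the claim, this yields $f_\eta(\nu)\ge f_{\eta_0}(\nu)$.

If $H$ is invariant under $\Gamma$, the families $W(c)$ and $W(gc)$ span $\R^k$
and have the same Gram matrix. Thus $W(gc)=O_gW(c)$ for an orthogonal
representation $O_g$. This means $A_{ga}g=O_gA_a$, so $\eta_H$ satisfies
(\ref{cov}).

If $H=H_G$, then $\Theta=I$ and $A_a$ represents the permutation
$x\mapsto xa^{-1}$. Hence $\zeta_{\eta_H}$ is an average of functions
$\zeta_{\rm id}^{g,I}$, where ${\rm id}(R)=R$. Concavity and (\ref{sym}) give
$f_{\eta_H}(\nu)\ge f_{\rm id}(\nu)$. The map ${\rm id}$ satisfies (\ref{cov})
with $O_g=g$ for all permutations $g$, which completes the proof.
\end{proof}

We now return to the true patterns. The following reduction adapts the one used
for the Hopfield model in \cite{Hop}. The removal of single patterns at the end
of its first part is needed because our constraint depends on the disorder. Let
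$P_H(\alpha,\beta)$ be the limit in probability of
$N^{-1}\ln\sum_xe^{-\beta{\cal H}(x)}$.

\begin{lemma}\label{red}
For every rule and every type, $F_H$ and $P_H$ exist, and
\begin{equation}
 F_H(\alpha,\beta,\nu)=\frac\beta2U_H(\nu)+f_{\eta_H}(\nu),\qquad
 P_H(\alpha,\beta)=\sup_{r,\nu}F_H(\alpha,\beta,\nu).
 \label{reduction}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_\epsilon(b)$ be the sum of $e^{b(x)-\beta{\cal H}(x)}$ over those $x$ with
$|M^\mu(x)|\le\epsilon$ for all $\mu$, where $\epsilon<1$. We show that
overwhelmingly, and uniformly in deterministic $b$,
\begin{equation}
 |\ln Z_\epsilon(b)-\E\ln Z^{\eta_H}(b)|\le C\epsilon N.
 \label{univ}
\end{equation}
Let $\Lambda_\delta(B)$ be the logarithm of (\ref{gauss}) with the integral
restricted to
\[
 D_\delta=\{|z|^2\le LN,\ \max_\mu|z_\mu|\le\delta\sqrt N\},
\]
where $L$ is a large constant. This function is convex and
$C\sqrt N$-Lipschitz, so both $\Lambda_\delta(A)$ and $\Lambda_\delta(B)$
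concentrate. For Gaussian $B$, the norm bound and $O(p)$ invariance give
$\E\langle{\bf1}_{D_\delta}\rangle\to1$, uniformly in $b$. Hence
$\E\Lambda_\delta(B)=\E\ln Z^{\eta_H}(b)+o(N)$.

Interpolate along $\sqrt tA+\sqrt{1-t}B$. The blocks of $A$ and $B$ have the same
mean and covariance, so after approximate integration by parts only third
derivatives remain. In the block $(i,\mu)$ these are bounded by
$CN^{-3/2}\langle|z_\mu|^3\rangle$. On $D_\delta$, a bounded change of that block
alters the Gibbs weights by a bounded factor. All the remainders can therefore be
estimated in the same Gibbs measure, and
\[
 |\E\Lambda_\delta(A)-\E\Lambda_\delta(B)|
 \le CN^{-1/2}\sup_t\E\Big\langle\sum_\mu|z_\mu|^3\Big\rangle_t\le C\delta N .
\]

If all $|M^\mu(x)|\le\epsilon$, then the conditional mean of each $z_\mu$ is at
most $C\epsilon\sqrt N$, because $W$ is linear in $v(x)v(a)^T$. So $z$ lies in
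$D_{C\epsilon}$ with conditional probability at least $1/2$. This gives
$\ln Z_\epsilon(b)\le\Lambda_{C\epsilon}(A)+\ln2$ overwhelmingly.

Conversely, on $D_\delta$ the pattern $\mu$ contributes at most $C\delta N$ to
$|X_A|$. Removing it leaves a Gibbs measure independent of $\xi^\mu$. By
Hoeffding's inequality, the Gibbs measure of $\Lambda_\delta(A)$ satisfies
\[
 \E\big\langle{\bf1}\{|M^\mu|>\epsilon\}\big\rangle
 \le Ce^{2C\delta N-c\epsilon^2N}.
\]
Taking for $\delta$ a small multiple of $\epsilon^2$ and summing over $\mu$, we
get $\ln Z_\epsilon(b)\ge\Lambda_\delta(A)-\ln2$ overwhelmingly. This proves
(\ref{univ}).

Condition on the first $r$ patterns, and put their energy and the constraint on
the type into $b$. Then (\ref{univ}), applied to the remaining patterns, and
Lemma~\ref{disc} give the first formula in (\ref{reduction}). In the second the
lower bound is clear. For the upper bound, the norm estimate gives
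$\sum_\mu|M^\mu(x)|^2\le C$ for all $x$. So at most
$r=\lceil C/\epsilon^2\rceil$ patterns have $|M^\mu(x)|>\epsilon$. There are at
most $p^r$ choices for these patterns, and by (\ref{univ}) each choice
overwhelmingly contributes at most $\exp N(\sup F_H+C\epsilon)$.
\end{proof}

We also need a gauge inequality. Suppose that $\eta(gRg^T)=\eta(R)$ for all $g$
in some group of permutations, and let $\bar\nu$ be the average of $\nu$ over this
group. Then
\begin{equation}
 f_\eta(\nu)\le f_\eta(\bar\nu).
 \label{gauge}
\end{equation}
Indeed, take independent uniform elements $g_i$ of the group. Apply $g_i$ to the
state and the label of site $i$, and replace $B_i^\mu$ by $B_i^\mu g_i^T$. This
preserves the energy and the law of $B$. It sends any given configuration of
type $\nu_N$ to one of type $\bar\nu+o(1)$ with probability tending to one, and
(\ref{gauge}) follows.

\begin{proof}[Proof of Theorem \ref{main}]
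Under $\eta_0$ the Boltzmann exponent is
\[
 \frac{\beta}{2Nd}\sum_{\mu\le p}\sum_{l\le k}
 \theta_l\,\big(J^{\mu l}\cdot v(x)\big)^2,
\]
with independent standard Gaussian vectors $J^{\mu l}\in\R^{Nd}$. Its law depends
only on the number of terms with each weight $\theta$, which is
$N\rho_{H,\alpha}(\{\theta\})+o(N)$. By convexity, deleting $o(N)$ terms lowers
$\E\ln Z$ by at most their averaged Gibbs mean. This is $o(N)$, because terms of
equal weight are exchangeable. So $f_{\eta_0}(\nu)$ is a function
$f(\rho_{H,\alpha},\beta,\nu)$. Lemmas~\ref{core} and \ref{red} now give
(\ref{formula}), the case of equality, and (\ref{equiv}).

It remains to recover $\rho$ and $s_H$ from the pressures. Take $r=0$ and the
uniform type $\nu_0$. By (\ref{gauge}), $f(\rho,\beta,\nu_0)$ is the pressure of
the unconstrained sum $Z=Z^{\eta_0}(0)$. For small $\beta$,
\[
 \E Z=q^N\prod_l(1-\beta\theta_l)^{-p/2},\qquad
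 \frac{\E Z^2}{(\E Z)^2}=\E\prod_l\Big[1-\Big(\frac{\beta\theta_lT}
 {1-\beta\theta_l}\Big)^2\Big]^{-p/2}\le\E e^{C\beta^2NT^2}\le2 .
\]
Here $T=v(x)\cdot v(x')/(Nd)$ for independent uniform $x,x'$, which is a mean of
independent bounded centred variables. The Paley-Zygmund inequality and
concentration give
\[
 f(\rho,\beta,\nu_0)=\ln q-\frac12\int\ln(1-\beta\theta)\,\rho(d\theta).
\]
The Taylor coefficients in $\beta$ determine the finitely supported measure
$\rho$ on $(0,\infty)$. Any symmetric type with $m_1\ne0$ then determines $s_H$.
\end{proof}

Inequality (\ref{gauge}) applies to Kanter's rule with all permutations, and to
the AT rule with the translations of ${\mathbb Z}_2^2$. In both cases averaging
leaves $U_H$ unchanged. For one condensed pattern it is thus enough to prescribe
the overlaps instead of the whole type. The AT network with its three overlaps
equal to $m$ has the same free energy as Kanter's network with overlap $m$ and
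three times as many patterns. This is the equivalence proposed in \cite{BK} for
simple states, with the assumption on the replica order parameters removed.

Equality of the three overlaps is, however, a real restriction.

\begin{theorem}\label{fail}
Let $q=4$, $r=1$, and let $T_\kappa$ be the set of types with
$\nu(x\ne\xi^1)=\kappa$. For every small enough $\kappa>0$, if $\alpha$ is small
enough and $\beta$ large enough, then
\[
 \max_{\nu\in T_\kappa}F_{AT}(\alpha,\beta,\nu)>
 \max_{\nu\in T_\kappa}F_K(3\alpha,\beta,\nu).
\]
In particular the simple state does not minimize the AT free energy at this
Hamming distance from the pattern.
\end{theorem}

\begin{proof}
Put $m=1-4\kappa/3$. On $T_\kappa$ we have $U_K=3m^2$, and $U_{AT}\ge3m^2$ by the
Cauchy-Schwarz inequality. By Lemma~\ref{red} it suffices to compare the Gaussian
terms.

In Kanter's network the exponent is $\beta|Jv(x)|^2/6N$, where $J$ is a standard
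Gaussian matrix with $3\alpha N+o(N)$ rows and $3N$ columns. There are at most
$(3e/\kappa)^{\kappa N}$ configurations with $\kappa N$ errors, and each has
$|v(x)-v(\xi^1)|^2=8\kappa N$. Chevet's inequality \cite{Ver} and the usual bound
on a Gaussian maximum give
\[
 f_{\eta_K}(\nu)\le\ln4+\frac\beta2\Big(\sqrt{3\alpha}
 +\kappa\sqrt{\tfrac{16}3\ln(3e/\kappa)}\Big)^2\qquad(\nu\in T_\kappa).
\]

In the AT network the exponent is $\beta\sum_j|J_j\chi_j(x)|^2/2N$, with three
independent standard Gaussian $p\times N$ matrices $J_j$. Let $\nu_*$ be the type
in which, independently of $\xi^1$, a fraction $\kappa$ of the neurons is
translated by one fixed element $g$ with $\chi_1(g)=-1$. Keep only one row of
$J_1$, and in each site class place the errors where they most increase its
product with $\chi_1(x)$. This product is then $2N\phi+o(N)$, where $\phi$ is the
Gaussian density at its upper $\kappa$-quantile. As $\kappa\to0$ we have
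$\phi\sim\kappa\sqrt{2\ln(1/\kappa)}$, so
\[
 f_{\eta_{AT}}(\nu_*)\ge\frac\beta2\,(8+o(1))\,\kappa^2\ln(1/\kappa).
\]
Since $8>16/3$, the inequality follows. The last statement follows from
(\ref{equiv}).
\end{proof}

Finally we remove every constraint, so that any number of patterns may condense
in any manner.

\begin{theorem}\label{free}
Let $q=4$. For all $\alpha,\beta>0$,
\begin{equation}
 P_K(3\alpha,\beta)=\sup_{r,\ \nu\ {\rm symmetric}}F_{AT}(\alpha,\beta,\nu)
 \le P_{AT}(\alpha,\beta).
 \label{ineq}
\end{equation}
Equality holds for every $\beta$ if $\alpha\ge4/(3\ln3)$. For each $\beta$ there
is also an $\alpha_0(\beta)>0$ such that equality holds if
$\alpha\le\alpha_0(\beta)$.
\end{theorem}

Formula (\ref{ineq}) follows from (\ref{reduction}), (\ref{gauge}) and
(\ref{equiv}). For the rest we use the solution of the Curie-Weiss-Potts model
\cite{EW}. On $\R^3$ put $\Phi(y)=\ln\sum_xe^{y\cdot v(x)}$ and
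$V(y)=\Phi(y)-|y|^2/2\beta$. The pressure of the AT network with a single stored
pattern is $\max V$. Let $\beta_c=\frac34\ln3$. The set ${\cal M}$ of maximizers
of $V$ is $\{0\}$ for $\beta<\beta_c$. For $\beta>\beta_c$ it consists of the
four points $hv(x)$, with some $h>0$, and at $\beta_c$ it contains all five
points. The Hessian of $V$ is negative definite at each maximizer.

\begin{proof}[Proof for $\alpha\ge1/\beta_c$]
We show that a pattern can be hidden in the Gaussian disorder. The second moment
computation is the one used for spiked matrices \cite{Banks}. In the notation of
the preceding proof, put $\tilde J_j=J_j+u_j\chi_j(\xi)^T$. Here $\xi$ is a new
pattern and the $u_j$ are independent uniform unit vectors in $\R^p$. Let primes
denote independent copies, and let $T_j=\chi_j(\xi)\cdot\chi_j(\xi')$. The
likelihood ratio of $\tilde J$ with respect to $J$ has second moment
\[
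 \E\exp\sum_j(u_j\cdot u_j')T_j\le\E\exp\sum_j\frac{T_j^2}{2p}.
\]
The right side is the normalized Curie-Weiss-Potts partition function at inverse
temperature $N/p\to1/\alpha\le\beta_c$. It is therefore $e^{o(N)}$. By the
Cauchy-Schwarz inequality, events that are overwhelming for $J$ are overwhelming
for $\tilde J$. Concentration and (\ref{apriori}) then show that
${\cal L}_p(b)=\E\ln Z^{\eta_{AT}}(b)$ changes by $o(N)$, uniformly in $b$, when
$J$ is replaced by $\tilde J$.

By rotation invariance we may take each $u_j$ to be the first basis vector. The
first row of $\tilde J_j$ is then $\chi_j(\xi)$ plus a Gaussian vector. Since
$\ln Z$ is convex in these rows, removing the Gaussian vectors can only lower its
mean. What remains of these rows gives the Hebbian exponent $e_\xi$ of the
pattern $\xi$. Hence
\[
 \E\,{\cal L}_{p-1}(b+e_\xi)\le{\cal L}_p(b)+o(N).
\]
Applying this $r$ times gives
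$\E\,{\cal L}_{p-r}(e_{\xi^1}+\dots+e_{\xi^r})\le{\cal L}_p(0)+o(N)$. After
division by $N$, the left side tends to the maximum of $F_{AT}$ over the types
with $r$ condensed patterns. By (\ref{gauge}), the right side tends to
$F_{AT}(\alpha,\beta,\nu_0)$. Thus $P_{AT}$ is attained at the symmetric type
$\nu_0$, and (\ref{ineq}) is an equality.
\end{proof}

\begin{proof}[Proof for small $\alpha$]
We use local concavity, in the manner of Bovier and Gayrard \cite{BG}. Constants
now depend on $\beta$ only. After rescaling $z$, the AT partition function is
\begin{equation}
 \Big(\frac N{2\pi\beta}\Big)^{3p/2}\int\exp\Big(\sum_i\Phi(y_i)
 -\frac{N|z|^2}{2\beta}\Big)dz,\qquad
 y_{ij}=\sum_\mu z_{\mu j}\chi_j(\xi_i^\mu).
 \label{hs}
\end{equation}
Standard norm estimates \cite{Ver} and a union bound show that overwhelmingly,
for all $z$ and all sets $I$ of at most $2\delta N$ sites,
\begin{equation}
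 \sum_i|y_i|^2\le(1+C\sqrt\alpha)N|z|^2,\qquad
 \sum_{i\in I}|y_i|^2\le C\big(\alpha+\delta\ln(1/\delta)\big)N|z|^2 .
 \label{norms}
\end{equation}
We shall fix $\delta$ small, and then take $\alpha$ small.

We first localize the integral. The Gibbs measure is concentrated on a ball
$|z|\le C$, whose volume with the prefactor in (\ref{hs}) is at most
$\exp(CN\alpha\ln(1/\alpha))$. On this ball the exponent is at most
\[
 N\max V-c\sum_i\dist(y_i,{\cal M})^2+C\sqrt\alpha N .
\]
Keeping one pattern in (\ref{ham}) shows that (\ref{hs}) is at least
$\exp(N\max V-o(N))$. Hence only those $z$ matter for which
$N^{-1}\sum_i\dist(y_i,{\cal M})^2\le C\sqrt\alpha$.

Let $Y$ be the vector $y_1$ computed from such a $z$ with fresh patterns.
Hoeffding's inequality on an $\alpha$-net of the ball, which has at most
$(C/\alpha)^{3p}$ points, gives $\E\min(1,\dist(Y,{\cal M}))\le C\alpha^{1/4}$
for all these $z$. The moments of $Y$ are bounded uniformly in $z$. So every
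polynomial vanishing on ${\cal M}$, evaluated at $Y$, tends to zero in mean
square as $\alpha\to0$. If ${\cal M}=\{0\}$, this gives $|z|^2=\E|Y|^2\to0$.
Otherwise, orthogonality of characters gives
\[
 \E(Y_1Y_2-hY_3)^2=\sum_{\mu\ne\mu'}z_{\mu1}^2z_{\mu'2}^2
 +\sum_\mu(z_{\mu1}z_{\mu2}-hz_{\mu3})^2\to0,
\]
and likewise for cyclic permutations of the columns. By the second sums, if one
column of $z$ tends to zero then all three do. If none does, the first sums force
all three to concentrate on a single common row. That row approaches ${\cal M}$,
since $Y$ does.

For small $\alpha$ we may thus restrict (\ref{hs}) to at most $4p+1$ balls of
radius $\delta$, whose centres have one row in ${\cal M}$ and all other rows zero.
The logarithm of each restricted integral concentrates. By translating the states
and permuting the patterns, it suffices to treat the integral $Z_*$ whose centre
$z_*$ has first row $0$ or $(h,h,h)$ and no other nonzero row.

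Next perturb the Boltzmann exponent by
$tN\bar\omega=t\sum_i\omega(\xi_i^1,\xi_i^\mu,x_i)$, where $|\omega|\le1$, and
call the resulting integral $Z_*(t)$. Each $y_i(z_*)$ lies in ${\cal M}$. By
(\ref{norms}), for $z$ in the ball at most $2\delta N$ sites have
$|y_i(z)-y_i(z_*)|>\sqrt\delta$. At the other sites the Hessian of the perturbed
$\Phi$ is at most $1/\beta-2c$, provided $\delta$ and $|t|$ are small. At every
site it is at most $3$. So (\ref{norms}) shows that the Hessian of the exponent
is at most $-cN$ throughout the ball, once $\delta$ and $\alpha$ are small.

Given $z$, the states are independent, so $N\bar\omega$ has conditional variance
at most $N$. Its conditional mean has gradient at most $CN$ in $z$. The
Brascamp-Lieb inequality \cite{BL} therefore gives
\begin{equation}
 \partial_t^2\ln Z_*(t)\le N+(CN)^2/(cN)\le CN .
 \label{var}
\end{equation}

Suppose now that $\ln Z_*(t)$ and $\ln Z_*(-t)$ have the same law. Both
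concentrate, by convex concentration in the other patterns and bounded
differences in $\xi^1$ and $\xi^\mu$. Together with (\ref{var}), this gives
$\ln Z_*(\pm t)-\ln Z_*(0)\le Ct^2N$ overwhelmingly. Taking $t$ small, we find
that $|\bar\omega|>\epsilon$ has exponentially small Gibbs probability, for every
$\epsilon>0$.

This applies to two families of functions $\omega$. The first consists of the
functions of $(\xi^1,x)$ that are odd under a transposition of two colours. Every
permutation of ${\mathbb Z}_2^2$ is affine, so applying it to all states and
patterns only permutes the columns of $z$, and this preserves the ball. The
second consists of the products $\chi_j(x)\chi_{j'}(\xi^\mu)$ with $\mu\ge2$.
A suitable translation of $\xi^\mu$ reverses their sign and only changes signs in
the row $z_\mu$.

Hence at least half of $Z_*$ comes from configurations whose type, with $r=1$, is
within $C\epsilon$ of a symmetric one, and for which $|M^\mu|\le C\epsilon$ for
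all $\mu\ge2$. Apply (\ref{univ}) and let $\epsilon\to0$. This bounds $P_{AT}$ by
the supremum in (\ref{ineq}).
\end{proof}

To summarize, in colour-symmetric states an admissible Hebb rule enters the
thermodynamics only through its load-weighted spectrum and its signal strength,
and both can be recovered from the free energy. The matrices of the AT, Kanter
and Vogt-Zippelius networks are projections with the same signal strength. These
networks thus share the whole curve of free energy against overlap, and with it
the load at which a retrieval minimum of that curve disappears, whatever form
replica symmetry breaking takes.

The unrestricted problem is not completely solved. For
$\alpha_0(\beta)<\alpha<4/(3\ln3)$ we have proved only (\ref{ineq}). In this
range the two equilibrium free energies agree exactly when no asymmetric type
beats the symmetric ones in the AT network. Theorem~\ref{fail} shows that, in
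general, this cannot be established by comparing types at a fixed distance from
a pattern.

\end{document}
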